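# Depth-free rule counts for fuzzy approximation in hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Gaussian additive fuzzy systems can uniformly approximate a hierarchy of priors with a number of rules per level that does not depend on the number of levels. The parameters at each level lie in a $d$-dimensional cube. The conditional priors must share a bound and a modulus of continuity. But they may vanish and may differ from level to level and need not mix. The approximation holds at once for the conditional densities between all pairs of levels. It extends to the posterior marginals of any fixed number of levels if the hyperprior and likelihood are bounded and the evidence has a positive lower bound. Lipschitz priors need only $O(\epsilon^{-2d})$ rules per level for error $\epsilon$. This is optimal for Gaussian systems up to a logarithm even at depth one. The construction designs the levels together. We prove that it must: any design that computes each Gaussian system from that level's density alone needs at least order $n^{d/2}/\log n$ rules for constant accuracy on Lipschitz hierarchies of depth up to $n$.

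**Keywords** Additive fuzzy system · Hierarchical Bayes · Hyperprior · Uniform approximation · Inhomogeneous Markov chain · Lower bound

## 1 Fuzzy approximation of deep Bayesian hierarchies

We ask how the cost of fuzzy Bayesian approximation depends on the depth of the hierarchy. Osoba et al. (2011) approximated a posterior probability density function (pdf) with one fuzzy system for the prior and one for the likelihood. Osoba et al. (2012) added a third independent system for a hyperprior. We paraphrase their result for comparison with Theorems 2 and 3.

**Theorem 1** *Extended Bayesian Approximation Theorem (Osoba et al. 2012). Let the hyperprior $\pi$, the prior $h$, and the likelihood $g$ be continuous on compact domains. Let the evidence $q(x)=\int \pi h g$ be positive. Then $\Pi HG/\int \Pi HG$ converges uniformly to the posterior $\pi hg/q$ as fuzzy systems $\Pi,H,G$ converge uniformly to $\pi,h,g$.*

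Those authors observed that their proof permits further hyperpriors. So consider a hierarchy of depth $n$. The top parameter $\theta_0$ has pdf $\pi$. Each $\theta_t$ has conditional pdf $h_t(\theta_t|\theta_{t-1})$. The data $x$ depend on the bottom parameter $\theta_n$:

$$f(\theta_0,\dots,\theta_n|x)=\frac{1}{q(x)}\,\pi(\theta_0)\prod_{t=1}^n h_t(\theta_t|\theta_{t-1})\;g(x|\theta_n). \tag{1}$$

The argument for Theorem 1 works for each fixed $n$. But the errors of the levels accumulate. So it demands more rules at every level as $n$ grows.

Theorem 3 shows that this growth is real for independent Gaussian fuzzy systems. Their rule count must grow as a power of $n$ even for Lipschitz priors and even if we want the posterior of only two levels. Theorem 2 shows that independence is the cause. Jointly designed systems need no growth at all when the priors live on a cube and share a bound and a modulus of continuity. They use an ordinary grid of fuzzy sets and a bounded number of extra sets at each level.

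A hierarchy of priors is a time-inhomogeneous Markov chain (compare Roberts and Rosenthal 2001). So the closest earlier results concern Markov chains. General perturbation bounds grow with the number of steps (Abate et al. 2014). Ergodicity gives bounds that are uniform in time (Mitrophanov 2005; Johndrow and Mattingly 2017). Time-uniform bounds for coarse-grained chains use a stationary law together with spectral information (Sarich et al. 2010) or with conditional log-Sobolev inequalities (Legoll and Lelièvre 2010; Hilder and Sharma 2022). Galatolo et al. (2026) study finite-state approximation of the equivariant measures of time-dependent systems.

The result closest in spirit is due to Ahmadinejad et al. (2023). Their singular-value approximation of doubly stochastic matrices survives products of any length. They use it to remove edges while they keep all states. Theorem 2 instead reduces the states. It assumes no mixing and no common invariant law. It also holds uniformly in the starting level and the starting value.

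The proof applies moment-matching quadrature at each step as in the recombination method of Litterer and Lyons (2012). Their test functions are local polynomials whose number grows with the number of steps. The new ingredient is Lemma 2 in the Appendix. It supplies a bounded number of test functions at each level so that the *sum* of the errors over all levels stays small.

## 2 Additive fuzzy systems and hierarchies

### 2.1 Gaussian SAM systems

A standard additive model (SAM) with $R$ rules computes

$$H(y)=\frac{\sum_{j=1}^R w_j a_j(y)c_j}{\sum_{j=1}^R w_j a_j(y)} \tag{2}$$

(Kosko 1994, 1996). Here $a_j$ is the if-part set function and the real number $c_j$ is the then-part centroid. We absorb the then-part volume into the weight $w_j>0$. A *Gaussian SAM* has the factorable if-part sets

$$a_j(y)=\exp\Big[-\sum_l (y_l-m_{j,l})^2/d_{j,l}^2\Big] \tag{3}$$

with arbitrary centers and widths. These are the Gaussian sets of Osoba et al. (2012).

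### 2.2 Hierarchies

Each parameter lies in $D=[0,1]^d$. Write $h_t(\tau,\theta)$ for $h_t(\theta|\tau)$. Define the composition

$$(h*h')(\tau,\theta)=\int_D h(\tau,z)h'(z,\theta)\,dz .$$

Then $h_{s,t}=h_{s+1}*\cdots*h_t$ is the conditional pdf of $\theta_t$ given $\theta_s$ for $s<t$. Define $H_{s,t}=H_{s+1}*\cdots*H_t$ in the same way from approximators $H_t$.

Let $\omega$ be positive and nondecreasing on $(0,\infty)$ with $\omega(0+)=0$. Call $h_1,\dots,h_n$ an *$(M,\omega)$-hierarchy* if each conditional pdf satisfies

$$0\le h_t\le M\quad\text{and}\quad |h_t(y)-h_t(y')|\le\omega(\|y-y'\|_\infty)\quad\text{for } y\ne y' \text{ in } D\times D. \tag{4}$$

This forces $M\ge1$. Every finite hierarchy of continuous pdfs satisfies (4) for some $M$ and $\omega$.

The pdf $h_{s,t}(\tau,\cdot)$ is a mixture of the pdfs $h_t(z,\cdot)$. So it has bound $M$ and modulus $\omega$. The identity $h_{s,t}=h_{s+1}*h_{s+1,t}$ then gives modulus $M\omega$ in $\tau$. Thus

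$$h_{s,t}\le M\quad\text{and}\quad |h_{s,t}(y)-h_{s,t}(y')|\le 2M\omega(\|y-y'\|_\infty). \tag{5}$$

The *cells* of the $m$-grid are the $m^d$ cubes of side $1/m$ that partition $D$.

## 3 Depth-free approximation with hyperpriors

The main theorem controls all pairs of levels with one set of fuzzy systems. The Appendix gives its proof.

**Theorem 2** *Depth-Free Approximation Theorem. There is an absolute constant $C$ with the following property. Suppose that $h_1,\dots,h_n$ is an $(M,\omega)$-hierarchy and that the positive integer $m$ satisfies*

$$\epsilon:=CM^9\,\omega(2/m)\le1 .$$

*Then there are Gaussian SAMs $H_1,\dots,H_n$ with at most $(m^d+256M^4)^2$ rules each such that every $H_t$ is a conditional pdf and*

$$|H_{s,t}(\tau,\theta)-h_{s,t}(\tau,\theta)|\le\epsilon\quad\text{for all } 0\le s<t\le n \text{ and all }\tau,\theta\in D. \tag{6}$$

Neither the error nor the rule count involves $n$. The rule parameters do depend on the whole hierarchy and the Gaussian sets can be very narrow. They do not depend on the top hyperprior or the likelihood or the data.

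**Corollary 2.1** *Posterior marginals. Assume the setting of Theorem 2. Suppose that $\pi,g\le M$ and that $q(x)\ge q_0>0$. Let $\Pi$ and $G$ approximate $\pi$ and $g$ uniformly within $\epsilon$. Let $F$ be the normalized product $\Pi H_1\cdots H_nG/Q$. Fix $r\ge 1$ and put $A=(r+3)(2M)^{r+2}$. If $A\epsilon\le q_0/2$ then the marginals of $F$ and $f$ on any set $I$ of $r$ levels satisfy*

$$|F(\theta_I|x)-f(\theta_I|x)|\le \frac{2A}{q_0}\Big(1+\frac{M^{r+3}}{q_0}\Big)\epsilon\quad\text{for all }\theta_I \text{ and } x. \tag{7}$$

*Proof* Integrate out the levels outside $I\cup\{0,n\}$. The numerator of (1) becomes a product of at most $r+3$ factors. They are $\pi$ and $g$ and pdfs $h_{s,t}$. Each lies in $[0,M]$ and has an approximator within $\epsilon\le M$. So the two products differ by at most $A\epsilon$. Further integration preserves this bound because $D$ has volume one. Thus $|Q-q|\le A\epsilon$ and $Q\ge q_0/2$. The true numerator is at most $M^{r+3}$. Subtracting the two ratios gives (7). □

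**Corollary 2.2** *Lipschitz priors. Suppose that the $h_t$ have a common bound $M$ and a common Lipschitz constant $L>0$. Then $O(\epsilon^{-2d})$ rules per level give (6) for any $0<\epsilon\le1$. The implied constant depends only on $M$, $L$, and $d$.*

*Proof* Take $m=\lceil 2CM^9L/\epsilon\rceil$. □

## 4 Lower bounds on the number of rules

Let $\mathcal L$ be the class of conditional pdfs on $D\times D$ with bound 8 and Lipschitz constant 128 in the maximum norm. The positive constants $c_d$ and $C_d$ depend only on $d$ and may change from line to line.

We use the Gilbert–Varshamov bound. An $N$-element set has a family of at least $e^{N/8}$ subsets whose pairwise symmetric differences have size at least $N/4$. Call such a family a *code*.

### 4.1 Counting Gaussian SAMs

The next lemma rests on two published facts.

(i) A nontrivial linear combination of $R$ univariate Gaussians with distinct widths has at most $2(R-1)$ zeros (Kalai et al. 2010). A small change of widths preserves strict sign changes. So any combination of $R$ Gaussians has at most $2(R-1)$ strict sign changes.

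(ii) Any $s$ real polynomials of degree at most $\Delta$ in $\nu\le s$ variables take at most $(8e\Delta s/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$ (Warren 1968; Goldberg and Jerrum 1995).

The device of turning exponentials into polynomials on a lattice comes from Bartlett and Williamson (1996).

**Lemma 1** *Let $0<\gamma\le1$. Suppose that $\mathcal H$ is a set of Gaussian SAMs with at most $R$ rules each and with $|H|\le9$ on $D\times D$. Suppose that their pairwise $L^1$ distances exceed $\gamma$. Then $\log|\mathcal H|\le C_dR\log(2R/\gamma)$.*

*Proof* Split rules into copies so that each system has exactly $R$ rules. The function $H-b$ has the sign of $\sum_j(c_j-b)w_ja_j$. So by (i) it changes sign at most $2R$ times on any axis-parallel segment. Integrating over $b\in[-9,9]$ shows that $H$ has total variation at most $36R$ on such a segment. So $|H-H'|$ has variation at most $72R$ for $H,H'\in\mathcal H$.

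Put $J=\lceil 288dR/\gamma\rceil$ and consider the lattice $\{0,1/J,\dots,(J-1)/J\}^{2d}$. Replace integrals with lattice averages one coordinate at a time. The lattice average of $|H-H'|$ then differs from its integral by at most $2d\cdot72R/J\le\gamma/2$. So distinct members of $\mathcal H$ differ by more than $\gamma/2$ at some lattice point. Hence the signs of $H(y)-b$ determine $H\in\mathcal H$ as $y$ ranges over the lattice and $b$ ranges over the multiples of $\gamma/2$ in $[-9,9]$.

Expanding the squares in (3) gives

$$w_ja_j(i/J)=\xi_j\prod_{l=1}^{2d} u_{j,l}^{\,i_l}\,v_{j,l}^{\,i_l^2}$$

for numbers $\xi_j,u_{j,l},v_{j,l}$ that do not depend on the integer vector $i$. So each sign is that of a polynomial of degree at most $4dJ^2+2$ in the $(4d+2)R$ variables $c_j,\xi_j,u_{j,l},v_{j,l}$. There are at least $J^{2d}\ge(4d+2)R$ and at most $37J^{2d}/\gamma$ such polynomials. Fact (ii) gives the result. □

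### 4.2 Independent fuzzy systems

An *independent design* is any map $\Phi$ that assigns a Gaussian SAM $\Phi(h)$ to each $h\in\mathcal L$. The map may depend on $n$. But it sees only the pdf $h$ and not its position or its neighbors. The systems $\Phi(h)$ need not be nonnegative or normalized.

Regard a hierarchy $\mathbf a=(h_1,\dots,h_t)$ as a word with letters in $\mathcal L$. Give it a uniform hyperprior and a constant likelihood. One-rule SAMs represent both exactly. Then the true and fuzzy posteriors of the pair $(\theta_0,\theta_t)$ are

$$f_{\mathbf a}=h_1*\cdots*h_t\quad\text{and}\quad F_{\mathbf a}=\frac{\Phi(h_1)*\cdots*\Phi(h_t)}{\iint\Phi(h_1)*\cdots*\Phi(h_t)} .$$

Call $\Phi$ *accurate to depth $n$* if $F_{\mathbf a}$ is defined and $|F_{\mathbf a}-f_{\mathbf a}|\le1/4$ everywhere for all words of length at most $n$. The jointly designed systems of Corollary 2.2 reach this accuracy with $C_d$ rules per level at every depth.

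**Theorem 3** *The cost of independence. Let $n$ be sufficiently large in terms of $d$. Every independent design that is accurate to depth $n$ uses at least $c_d\,n^{d/2}/\log n$ rules for some $h\in\mathcal L$. Some independent design with at most $C_d\,n^d$ rules for each $h$ is accurate to depth $n$.*

*Proof* Lower bound.

We first show that $L^1$-close approximators are nearly interchangeable. Rescale the centroids so that $\Phi(h)=F_h$. This changes no $F_{\mathbf a}$. Accuracy gives $|F_{\mathbf a}|\le9$ and $\iint|F_{\mathbf a}|\le5/4$. It also gives $|\int F_{\mathbf b}(z,\theta)\,d\theta-1|\le1/4$ for all $z$. So

$$\iint F_{\mathbf a}*F_{\mathbf b}\ \ge\ 1-\tfrac54\cdot\tfrac14\ >\ \tfrac12 . \tag{8}$$

Take nonempty words $\mathbf a,\mathbf b$ such that $\mathbf ah\mathbf b$ has length at most $n$. Put $U=F_{\mathbf a}*F_h*F_{\mathbf b}$ and $U'=F_{\mathbf a}*F_{h'}*F_{\mathbf b}$. Their integrals $Z$ and $Z'$ exceed $1/4$ by two uses of (8). Both $|U-U'|$ and $|Z-Z'|$ are at most $81\|F_h-F_{h'}\|_1$. Thus

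$$|F_{\mathbf ah\mathbf b}-F_{\mathbf ah'\mathbf b}|=\Big|\frac{U-U'}{Z}+F_{\mathbf ah'\mathbf b}\frac{Z'-Z}{Z}\Big|\le3240\,\|F_h-F_{h'}\|_1 . \tag{9}$$

We next build many pdfs that a deep hierarchy can tell apart. Three functions on $D$ depend only on the first coordinate. Let $\alpha$ and $\zeta$ be the symmetric triangular pdfs on $[0,\frac14]$ and $[\frac34,1]$. Both have height 8 and slope 64. Let $\chi$ equal 1 on $[0,\frac12]$ and 0 on $[\frac34,1]$ and be linear in between.

Let $m$ be a multiple of 4. Consider the $N=m^d/4$ cells with first coordinate in $[\frac14,\frac12]$. Let the tent $\psi_i$ equal the maximum-norm distance to the boundary inside the $i$th cell and equal zero outside. Put $\psi_S=\sum_{i\in S}\psi_i$. Define a *writer* and a *reader*:

$$h^{\rm w}_S(\tau,\theta)=\chi(\tau)\Big[\Big(1-\int\psi_S\Big)\alpha(\theta)+\psi_S(\theta)\Big]+[1-\chi(\tau)]\,\zeta(\theta), \tag{10}$$

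$$h^{\rm r}_T(\tau,\theta)=[\chi(\tau)-\psi_T(\tau)]\,\alpha(\theta)+[1-\chi(\tau)+\psi_T(\tau)]\,\zeta(\theta). \tag{11}$$

Both are conditional pdfs with bound 8. Their Lipschitz constants are at most 40 in $\tau$ and 65 in $\theta$. So they lie in $\mathcal L$. Direct integration gives

$$(h^{\rm w}_S*h^{\rm r}_T)(\tau,\theta)=(1-\kappa)\chi(\tau)\,\alpha(\theta)+[1-(1-\kappa)\chi(\tau)]\,\zeta(\theta)$$

where

$$\kappa=\int\psi_S\psi_T=\frac{|S\cap T|}{2(d+1)(d+2)\,m^{d+2}} .$$

So each writer–reader pair moves a fraction $\kappa$ of the mass from $\alpha$ to $\zeta$. That mass never returns. Put $j=\lfloor(n-1)/2\rfloor$. Let the word $\mathbf a(S,T)$ consist of $j$ such pairs followed by $h^{\rm w}_\emptyset$. Then

$$f_{\mathbf a(S,T)}(0,\theta^*)=8(1-\kappa)^j \tag{12}$$

at a peak $\theta^*$ of $\alpha$.

Choose the largest $m$ divisible by 4 with $64(d+1)(d+2)m^2\le j$. Take distinct members $T,T'$ of a code on the $N$ cells. Label them so that $S=T'\setminus T$ has at least $N/8$ elements. Then $\kappa=0$ for $(S,T)$ and $\kappa\ge1/j$ for $(S,T')$. So the two values in (12) differ by at least $8(1-1/e)>5$. The two fuzzy posteriors therefore differ by at least $9/2$.

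Change the $j$ readers one at a time and apply (9). This gives

$$\|\Phi(h^{\rm r}_T)-\Phi(h^{\rm r}_{T'})\|_1\ge\frac{9}{2\cdot3240\,j}>\frac1{400\,n}.$$

Suppose that these systems have at most $R$ rules each. Lemma 1 gives $N/8\le C_dR\log(800Rn)$. The lower bound follows because $N\ge c_dn^{d/2}$. □

*Proof* Upper bound.

Let $E$ average a function over each cell of the $m$-grid. Put $M=8$ and $\delta=256/m$. Let $\bar h$ average $h$ over each product of two cells. Then $\bar h_1*\cdots*\bar h_t$ arises from $h_{0,t}$ by inserting $E$ at each intermediate level and then averaging both end variables.

Insert the intermediate averages from the top down. Each insertion changes the value by

$$\int (Ev)w-\int vw=-\int(v-Ev)(w-Ew).$$

Here $v$ is a mixture of the pdfs $h_s(z,\cdot)$ and $w=h_{s,t}(\cdot,\theta)$. They oscillate by at most $\delta$ and $M\delta$ on a cell. So the total change is at most $nM\delta^2$.

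Define $\Phi(h)=\sum_{j,k}p_j(\tau)p_k(\theta)\bar h_{jk}$. The $p_j$ are the convex coefficients of the Gaussians $\exp(-\beta^2\|\theta-o_j\|_2^2)$ at the cell centers $o_j$. Let $\beta\to\infty$. Properties (P1) and (P2) in Sect. A.3 and two uses of (5) give

$$|\Phi(h_1)*\cdots*\Phi(h_t)-h_{0,t}|\le nM\delta^2+4M\delta+o(1).$$

The last term is uniform over words of length at most $n$ because all centroids lie in $[0,8]$. Take $m=\lceil C'\sqrt n\rceil$ for a large absolute constant $C'$. Then take $\beta$ large. The error falls below $1/100$. It stays below $1/4$ after normalization. The design has $m^{2d}\le C_dn^d$ rules. □

### 4.3 Optimality of the depth-free rate

A standard bump construction (Kolmogorov and Tikhomirov 1959) shows that a single level already costs as much as Corollary 2.2 spends per level up to a logarithm.

**Theorem 4** *For each sufficiently small $\epsilon$ there is an $h\in\mathcal L$ such that every Gaussian SAM with $|H-h|\le\epsilon$ on $D\times D$ has at least $c_d\,\epsilon^{-2d}/\log(1/\epsilon)$ rules.*

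*Proof* Let $m$ be even. Group the $m^{2d}$ grid cubes of $D\times D$ into $N=m^{2d}/2$ pairs that are adjacent in the first coordinate of $\theta$. Let $\psi_i^+$ and $\psi_i^-$ be the tents on the $i$th pair. Then $h_S=1+\sum_{i\in S}(\psi_i^+-\psi_i^-)$ lies in $\mathcal L$.

Each tent has integral $m^{-2d-1}/(4d+2)$. So distinct members of a code give pdfs at $L^1$ distance at least $1/(8(2d+1)m)$. Choose the largest even $m$ for which this exceeds $3\epsilon$. Then the approximators of these pdfs lie more than $\epsilon$ apart. Lemma 1 gives $N/8\le C_dR\log(2R/\epsilon)$ if they all have at most $R$ rules. The result follows because $N\ge c_d\epsilon^{-2d}$. □

## 5 Conclusion

Depth need not increase the number of fuzzy rules per level when the conditional priors on a cube share a bound and a modulus of continuity. A bounded number of extra fuzzy sets at each level keeps the errors from accumulating. Independent Gaussian systems cannot achieve this even for Lipschitz priors.

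The depth-free bound concerns conditional pdfs and marginals of a fixed number of levels. It does not cover the joint pdf of all levels or the rule growth from repeated data updates. Two questions remain open. Theorem 3 places the exponent for independent designs only between $d/2$ and $d$. And we do not know whether Theorem 2 holds with if-part sets whose widths do not depend on the hierarchy.

## Appendix: Proof of Theorem 2

The proof first finds low-dimensional subspaces that stay close to all trajectories of a linear system. It then builds quadrature rules that are exact on those subspaces. The last step turns the quadrature nodes into Gaussian rules.

### A.1 Subspaces that track all trajectories

Repeated Gram–Schmidt steps are standard in the computation of Lyapunov exponents (Benettin et al. 1980). Volume contraction is a standard way to bound dimension (Douady and Oesterlé 1980). The next lemma combines them with a rule that gives older directions priority.

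**Lemma 2** *Tracking Lemma. Let $B\ge1$. Put $k=\lceil4B^2\rceil$, $\ell=\lceil\log_2(2k^2B^k)\rceil$, and $\Lambda=3\ell B^2$. Let $T_t:X_{t-1}\to X_t$ for $1\le t\le N$ be linear maps between real Hilbert spaces. Suppose that $T_{s,t}=T_t\cdots T_{s+1}$ has Hilbert–Schmidt norm at most $B$ for all $s<t$. Let $T_{s,s}$ be the identity. Then there are subspaces $U_t\subseteq X_t$ of dimension less than $4B^2$ such that*

$$\sum_{t=s}^N\operatorname{dist}(T_{s,t}f,U_t)\le\Lambda\|f\|\quad\text{for all } s \text{ and all } f\in X_s. \tag{13}$$

*The construction of $U_t$ uses only $B$ and $T_1,\dots,T_t$.*

*Proof* The map $T_t$ multiplies $k$-dimensional volumes by at most the product of its $k$ largest singular values. The inequality of arithmetic and geometric means bounds this product by $(B^2/k)^{k/2}\le2^{-k}$. Put $\rho=2^{-\ell}$. Then the block map $S_i=T_{(i-1)\ell,i\ell}$ multiplies $k$-dimensional volumes by at most $\rho^k$.

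*Construction.* We keep an ordered orthonormal list $L_i$ in $X_{i\ell}$. The list $L_0$ is empty. Examine the vectors $e_1,e_2,\dots$ of $L_{i-1}$ in order. *Accept* a vector if its image under $S_i$ lies farther than $\rho$ from the span of the images of the vectors already accepted. Then go on accepting further unit vectors for as long as some unit vector is orthogonal to all accepted vectors and passes the same test.

The accepted vectors are orthonormal. The images of the first $k$ of them would span a volume greater than $\rho^k$. So the process stops with at most $k-1<4B^2$ vectors. Let $L_i$ be the Gram–Schmidt orthonormalization of their images in order of acceptance. Put $U_{i\ell}=\operatorname{span}L_i$. Put $U_t=T_{i\ell,t}U_{i\ell}$ for $i\ell<t<(i+1)\ell$.

Let $Y_i^j$ be the span of the first $j$ vectors of $L_i$. The construction has two properties.

(a) Every $f\in X_{(i-1)\ell}$ satisfies $\operatorname{dist}(S_if,U_{i\ell})\le\rho\|f\|$. The component of $f$ in the accepted span maps into $U_{i\ell}$. The stopping rule handles the orthogonal component.

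(b) Suppose that $f\in Y_{i-1}^j$ and that exactly $j'$ of $e_1,\dots,e_j$ are accepted. Then $S_if\in Y_i^j$ if $j'=j$. Otherwise $\operatorname{dist}(S_if,Y_i^{j'})\le k\rho\|f\|$. This holds because the accepted vectors among $e_1,\dots,e_j$ map into $Y_i^{j'}$ and the rejected ones map to within $\rho$ of it.

*The sum over block times.* Let $\Gamma$ be the supremum of

$$\sum_{i':\ i<i'\le N/\ell}\operatorname{dist}(T_{i\ell,i'\ell}f,\,U_{i'\ell})$$

over all $i$ and all unit vectors $f\in X_{i\ell}$. It is finite because $N$ is finite. We claim that $\Gamma\le1$.

Fix such $i$ and $f$ for which the sum is nonempty. Split $S_{i+1}f$ into its orthogonal projection on $U_{(i+1)\ell}$ and a *remainder*. Call the projection the *main part* and give it the index $j=\dim U_{(i+1)\ell}$. Now follow the main part through the later blocks with property (b). Do nothing if $j'=j$. Otherwise split its image into the projection on $Y^{j'}$ and a new remainder. The projection becomes the main part and its index drops to $j'$.

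The index starts below $k$ and never increases. So there are at most $k$ splits. A single map $T_{s,t}$ acts on the main part between consecutive splits. So the main part has norm at most $B^a$ both when it enters the block of the $a$th split and just after that split. Properties (a) and (b) thus bound the total norm of all remainders by $k\cdot k\rho B^k\le1/2$.

The trajectory at each block time is the main part plus the images of the remainders so far. The main part lies in the current subspace. A remainder $e$ contributes at most $\|e\|$ to the sum when it appears. It contributes at most $\Gamma\|e\|$ over all later block times. So $\Gamma\le(1+\Gamma)/2$. This proves the claim.

*The sum over all times.* Take $f\in X_s$ and put $i=\lceil s/\ell\rceil$. There are fewer than $2\ell$ times $t$ with $s\le t<(i+1)\ell$. Each contributes at most $B\|f\|$ to (13). The distance at any later time is at most $B$ times the distance at the most recent block time. So the later times contribute at most $\ell B\,\Gamma\,\|T_{s,i\ell}f\|\le\ell B^2\|f\|$ in total. □

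### A.2 Depth-free quadrature

We use Richter's theorem (Richter 1957; see also Bayer and Teichmann 2006). Suppose that the span of $N$ integrable Borel functions on $D$ contains the constants. Then some probability measure on $D$ with at most $N$ atoms gives each function its Lebesgue integral.

Fix an $(M,\omega)$-hierarchy and the $m$-grid. Put $\delta=\omega(2/m)$. Take $\Lambda$ from Lemma 2 with $B=2M$ and put $K=10M^2(1+M\Lambda)$. Probability measures $\lambda_t$ on $D$ define quadrature versions of the pdfs $h_{s,t}$:

$$\hat h_{s,s+1}=h_{s+1},\qquad \hat h_{s,t+1}(\tau,\theta)=\int\hat h_{s,t}(\tau,z)\,h_{t+1}(z,\theta)\,d\lambda_t(z). \tag{14}$$

**Lemma 3** *Suppose that $K\delta\le M$. Then there are probability measures $\lambda_0,\dots,\lambda_n$ with at most $m^d+256M^4$ atoms each such that each gives every cell the mass $m^{-d}$ and*

$$|\hat h_{s,t}-h_{s,t}|\le K\delta\quad\text{on } D\times D \text{ for all } s<t. \tag{15}$$

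*Proof* *The error at one level.* Let $\operatorname{osc}v$ be the largest oscillation of $v$ on a cell. Define a norm on bounded functions by

$$\|v\|_*=\max\{\|v\|_\infty/M,\ \operatorname{osc}v/\delta\}.$$

Let $d_*$ denote distance in this norm. Condition (4) shows that every finite signed measure $\sigma$ satisfies

$$\Big\|\int h_t(z,\cdot)\,d\sigma(z)\Big\|_*\le|\sigma|(D)\quad\text{and}\quad\Big\|\int h_t(\cdot,z)\,d\sigma(z)\Big\|_*\le|\sigma|(D). \tag{16}$$

Define the bilinear error $\mathcal E_t(v,w)=\int vw\,d\lambda_t-\int vw\,dz$. Correct cell masses imply that $|\mathcal E_t(v,w)|\le\operatorname{osc}(vw)\le2M\delta\|v\|_*\|w\|_*$.

Suppose also that $\mathcal E_t$ vanishes on a product $V_t\times W_t$ of finite-dimensional spaces. Let $v'\in V_t$ and $w'\in W_t$ be nearest to $v$ and $w$. Then $\|v'\|_*\le2\|v\|_*$ and $\mathcal E_t(v,w)=\mathcal E_t(v-v',w)+\mathcal E_t(v',w-w')$. So

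$$|\mathcal E_t(v,w)|\le2M\delta\,\big[\,d_*(v,V_t)\,\|w\|_*+2\|v\|_*\,d_*(w,W_t)\,\big]. \tag{17}$$

*The spaces $W_t$.* Define $(P_tw)(\tau)=\int h_t(\tau,z)w(z)\,dz$ on $L^2(D)$. The product $P_{s+1}\cdots P_t$ has kernel $h_{s,t}\le M$. So Lemma 2 applies to the sequence $P_n,P_{n-1},\dots,P_1$. It gives a subspace $U'_t$ at each level $t=n,\dots,0$. Put $W_t=P_{t+1}U'_{t+1}$ for $t<n$. This is a space of continuous functions of dimension less than $16M^2$.

Fix a level $u$ and a point $\theta$. Put $w_t=h_{t,u}(\cdot,\theta)$ for $t<u$. Then $\|w_{u-1}\|_*\le1$ and $\|w_{u-1}\|_2\le M$. We have $w_t=P_{t+1}w_{t+1}$ for $t\le u-2$. The $L^1$ norm is at most the $L^2$ norm on a probability space. So (16) gives $d_*(w_t,W_t)\le\operatorname{dist}_{L^2}(w_{t+1},U'_{t+1})$ for these $t$. Then (13) and (16) yield

$$\|w_t\|_*\le M\quad\text{and}\quad\sum_{t<u}d_*(w_t,W_t)\le1+M\Lambda. \tag{18}$$

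*The spaces $V_t$ and the measures.* Let $\lambda_0$ and $\lambda_n$ put equal masses at the cell centers. We choose the other measures by induction. Suppose that $1\le u<n$, that we have chosen $\lambda_0,\dots,\lambda_{u-1}$, and that (15) holds for all $t\le u$. This is true for $u=1$.

Define $T_t:L^2(\lambda_{t-1})\to L^2(\lambda_t)$ for $1\le t\le u-1$ by

$$(T_tf)(\theta)=\int f(z)\,h_t(z,\theta)\,d\lambda_{t-1}(z).$$

The product $T_{s,t}$ has kernel $\hat h_{s,t}$. This kernel lies in $[0,2M]$ by the induction hypothesis. So Lemma 2 supplies $U_{u-1}$ and leaves the earlier spaces $U_0,\dots,U_{u-2}$ unchanged. Define a space of continuous functions on $D$ by

$$V_u=\Big\{\int f(z)\,h_u(z,\cdot)\,d\lambda_{u-1}(z):\ f\in U_{u-1}\Big\}.$$

Apply Richter's theorem to the cell indicators and to the products of basis functions of $V_u$ and $W_u$. There are at most $m^d+256M^4$ such functions. The resulting measure $\lambda_u$ has the correct cell masses. It makes $\mathcal E_u$ vanish on $V_u\times W_u$.

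We must verify (15) for the pairs $(s,u+1)$. The case $s=u$ is trivial. Fix $s<u$ and $\tau,\theta\in D$. Put $v_t=\hat h_{s,t}(\tau,\cdot)$ and $w_t=h_{t,u+1}(\cdot,\theta)$ for $s<t\le u$. Then $\|v_{s+1}\|_*\le1$ and $v_{s+1}$ has $L^2(\lambda_{s+1})$ norm at most $M$. Relations (14) and (16) give

$$d_*(v_t,V_t)\le\operatorname{dist}(T_{s+1,t-1}v_{s+1},\,U_{t-1})\quad\text{for } s+2\le t\le u .$$

So (13) and (16) yield

$$\|v_t\|_*\le2M\quad\text{and}\quad\sum_{t=s+1}^{u}d_*(v_t,V_t)\le1+M\Lambda. \tag{19}$$

Replace Lebesgue measure with $\lambda_t$ at the levels $t=s+1,\dots,u$ in turn. This gives the telescoping identity

$$\hat h_{s,u+1}(\tau,\theta)-h_{s,u+1}(\tau,\theta)=\sum_{t=s+1}^{u}\mathcal E_t(v_t,w_t).$$

Inequalities (17)–(19) bound its absolute value by $2M\delta(M+4M)(1+M\Lambda)=K\delta$. This completes the induction. □

### A.3 From quadrature nodes to Gaussian rules

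*Proof of Theorem 2* We have $\ell=O(M^3)$ and $\Lambda=O(M^5)$ and $K=O(M^8)$. Choose $C$ so that $CM^9\ge20MK$ for all $M\ge1$. Then $20MK\delta\le\epsilon\le1$. So Lemma 3 applies. Let $\lambda_t$ have atoms $z_{t,j}$ with masses $\lambda_{t,j}>0$.

*Normalization.* Put $\phi_n(j)=1$ and $\phi_s(j)=\int\hat h_{s,n}(z_{s,j},\theta)\,d\lambda_n(\theta)$ for $s<n$. Then

$$\phi_{t-1}(j)=\sum_k h_t(z_{t-1,j},z_{t,k})\,\lambda_{t,k}\,\phi_t(k). \tag{20}$$

The pdf $h_{s,n}(\tau,\cdot)$ integrates to one. So (5) and (15) give $|\phi_s(j)-1|\le2K\delta\le1/10$. Each ratio $\phi_t(k)/\phi_s(j)$ thus lies within $6K\delta$ of one. Also $\hat h_{s,t}\le 2M$. Hence

$$\Big|\hat h_{s,t}(z_{s,j},z_{t,k})\frac{\phi_t(k)}{\phi_s(j)}-h_{s,t}(z_{s,j},z_{t,k})\Big|\le13MK\delta. \tag{21}$$

*If-part sets.* Fix a level $t$ and a cell with center $o$. Suppose that the cell contains $\nu$ atoms. Cut it along the first coordinate at $b_1<\dots<b_{\nu-1}$ into slabs whose volumes are the masses of those atoms. Give the $i$th of these atoms $z_{t,j}$ the $i$th slab and the function

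$$a_{t,j}(\theta)=\exp\Big[-\beta^2\|\theta-o\|_2^2+\beta\sum_{l<i}(\theta^{(1)}-b_l)\Big].$$

This is a positive weight times a Gaussian set function. Put $p_{t,j}=a_{t,j}/\sum_ka_{t,k}$ where the sum runs over all atoms of $\lambda_t$. Two properties hold as $\beta\to\infty$.

(P1) The integral $\int p_{t,j}$ tends to $\lambda_{t,j}$ and the matrix $J_t=(\int p_{t,j}p_{t,k})_{j,k}$ tends to $\operatorname{diag}(\lambda_{t,j})$. The quadratic term selects the cell that contains $\theta$. The linear term then selects the slab. So $p_{t,j}$ tends almost everywhere to the indicator of its slab and dominated convergence applies.

(P2) The coefficient $p_{t,j}(\theta)$ tends to zero uniformly on the set $\|\theta-z_{t,j}\|_\infty>2/m$. Such a point has $\|\theta-o\|_\infty>1/m$. So $\|\theta-o\|_2^2$ exceeds the squared distance from $\theta$ to the center of its own cell by at least $3/(4m^2)$. The linear terms are only $O(\beta)$.

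*The fuzzy systems.* Define

$$H_t(\tau,\theta)=\sum_{j,k}p_{t-1,j}(\tau)\,p_{t,k}(\theta)\,c_t(j,k),\qquad c_t(j,k)=h_t(z_{t-1,j},z_{t,k})\,\frac{\phi_t(k)}{\phi_{t-1}(j)}\,\frac{\lambda_{t,k}}{\int p_{t,k}} .$$

This is a Gaussian SAM with weighted if-part sets $a_{t-1,j}(\tau)a_{t,k}(\theta)$. It has at most $(m^d+256M^4)^2$ rules. It is nonnegative. It integrates to one in $\theta$ by (20). Composition gives

$$H_{s,t}(\tau,\theta)=\sum_{j,k}p_{s,j}(\tau)\,p_{t,k}(\theta)\,\big(c_{s+1}J_{s+1}c_{s+2}\cdots J_{t-1}c_t\big)(j,k). \tag{22}$$

The matrix entry in (22) tends to $\hat h_{s,t}(z_{s,j},z_{t,k})\phi_t(k)/\phi_s(j)$ by (P1) because the intermediate factors $\phi$ cancel. The sum in (22) is a convex combination. By (P2) all but a uniformly vanishing part of its weight lies on pairs with $z_{s,j}$ within $2/m$ of $\tau$ and $z_{t,k}$ within $2/m$ of $\theta$. So (5) and (21) give

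$$\limsup_{\beta\to\infty}\|H_{s,t}-h_{s,t}\|_\infty\le13MK\delta+2M\delta<20MK\delta\le\epsilon .$$

There are finitely many pairs $s<t$. So one sufficiently large $\beta$ gives (6) for all of them. □
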